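\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}

\title{On the exact recognition of min-plus linear solution sets of max-plus two-sided systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the max-plus algebra, the sum of two numbers is their maximum and the product is their ordinary sum.
Ooga, Nishida and Watanabe gave a sufficient condition for the solution set of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ to be min-plus linear; it is tested at one distinguished solution for each row.
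We give a necessary and sufficient condition that is tested at the same vectors and needs no boundedness assumption.
For an arbitrary system, the rows failing our test determine a number $\nu$ such that the finite solutions form a union of at most $\nu$ min-plus linear sets, and this bound is sharp.
Given any one finite solution, we decide min-plus linearity in $O(nN+n^2\log n)$ operations, where $n$ is the number of variables and $N$ is the number of finite coefficients.
All solutions of an arbitrary system are computed within $\nu$ times this bound.
\end{abstract}

{\it 2020MSC}: 15A80, 15A06, 15A39

\section{Introduction}
The max-plus algebra is the semiring $\R\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$.
Synchronization constraints become linear over it, which accounts for its use in scheduling and control~\cite{Baccelli,Butkovic}.
Replacing $\max$ by $\min$ gives the min-plus algebra.

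A single solution of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ with integer coefficients can be found in pseudo-polynomial time by the alternating method~\cite{Green}.
Solvability is equivalent to a mean payoff game~\cite{Akian}.
These games were recently shown by OpenAI to be solvable in strongly polynomial time; see~\cite{Comin} for an account and for the bound $O(|E|+|V|^{58.70})$ on a graph $(V,E)$.

The set of all solutions is a finitely generated max-plus subspace~\cite{Hegedus}, but it may need exponentially many generators.
The tropical double description method computes them~\cite{AGG}.
Lorenzo and de la Puente~\cite{Lorenzo} write the solution set as a union of convex sets by fixing, in every row, a pair of terms that attain the maximum.
Families of solutions are derived from a known one in~\cite{Goncalves}.
The simplest solution sets are those that are also min-plus linear.
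Johnson and Kambites~\cite{JK} proved that a max-plus convex set with compact projectivization is min-plus convex exactly when it is the column space of a Kleene star, so that $n$ generators suffice.

Ooga, Nishida and Watanabe~\cite{ONW} studied how to recognize this case from the $m\times n$ matrices $A$ and $B$.
For a projectively bounded solution set, they use the alternating method to attach a solution $\bm{p}^i$ to each row $i$.
Their main result~\cite[Theorem 5.7]{ONW} states that the solution set is min-plus linear if, for every $i$, the maximal terms of row $i$ at $\bm{p}^i$ follow one of three patterns.
Their algorithm takes $O(n(m+n)^3M)$ time for integer entries of absolute value at most $M$.
As they point out, the condition is not necessary, so a negative answer is inconclusive.

Our aim is to make this theorem exact and to extend it to the systems that fail the test.
We assume only that the system has a finite solution, and we define when a row is \emph{regular} at a solution.
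First, the solution set is min-plus linear if and only if each row $i$ is regular at $\bm{p}^i$ (Theorem~\ref{main}).
Second, only the irregular rows have to be split into cases.
The finite solutions form a union of at most $\nu$ min-plus linear sets, where $\nu$ is a product of one factor between $2$ and $n^2$ for each irregular row (Theorem~\ref{cover}).
Third, the vectors $\bm{p}^i$ need not be computed.
From one arbitrary finite solution, we decide min-plus linearity in $O(nN+n^2\log n)$ operations, where $N\le 2mn$ counts the finite coefficients (Theorem~\ref{test}).
We find all solutions in $O(\nu(nN+n^2\log n))$ operations (Theorem~\ref{complexity}).
Even if the first solution is found by the alternating method, the bound for the exact test is smaller than that of~\cite{ONW} by a factor of order at least $m+n$.
A polynomial-time test could also be assembled from~\cite{JK} and the new game algorithms, by maximizing every difference $x_j-x_k$ through a sequence of games~\cite{GKS}.
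Our test solves no game once a solution is known.

We use several known tools.
Regularity is expressed by reachability in the tangent hypergraph of Allamigeon, Gaubert and Goubault~\cite{AGG}, which Allamigeon and Katz~\cite{AK} used to detect redundant half-spaces.
Our test is modeled on Johnson's shortest path algorithm~\cite{Johnson}: one feasible point is used to rescale the data, and then $n$ Dijkstra-type searches are run, here in the generalized form due to Knuth~\cite{Knuth}.
Discarding the choices of negative rescaled weight is an idea from strategy improvement for games~\cite{Schewe}.

Section~2 fixes the notation.
Section~3 introduces the vectors $\bm{p}^i$ and describes the solution set near a point.
Section~4 proves the criterion and the covering theorem.
Section~5 gives the algorithms and their complexity.

\section{Max-plus algebra}
\subsection{Max-plus and min-plus operations}
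We follow the notation of~\cite{ONW}.
Put $\eps=-\infty$, $\eps'=+\infty$, $\R_{\max}=\R\cup\{\eps\}$ and $\R_{\min}=\R\cup\{\eps'\}$.
We write $\oplus$ for $\max$ and $\oplus'$ for $\min$.
Both $\otimes$ and $\otimes'$ denote ordinary addition, with $\eps\otimes\eps'=\eps$ and $\eps\otimes'\eps'=\eps'$.
These operations extend to vectors and matrices in the usual way.
Inequalities, suprema and limits of vectors are taken entrywise.
A vector is \emph{finite} if it lies in $\R^n$.
For $W\subset[n]=\{1,\dots,n\}$, the vector $\one_W$ has entries $1$ on $W$ and $0$ elsewhere, and $\one=\one_{[n]}$.

\subsection{Min-plus linear sets}
The sets of max-plus and min-plus linear combinations of given vectors are written $\langle\cdots\rangle_{\max}$ and $\langle\cdots\rangle_{\min}$.
A subset of $\R^n$ is \emph{min-plus linear} if it is closed under $\oplus'$ and under $\bm{x}\mapsto t\otimes\bm{x}$ for $t\in\R$.

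Let $H=(h_{jk})\in\R_{\min}^{n\times n}$ have zero diagonal. Then
\[
P(H)=\{\bm{x}\in\R^n \mid x_j-x_k\le h_{jk}\text{ for all }j,k\in[n]\}
\]
is min-plus linear.
Let $\bm{h}^s$ be the $s$th column of $H$, and let $\bm{g}^j$ be the $j$th column of $-H^T$.
If $\bm{x}\in P(H)$, then $x_j\otimes\bm{g}^j\le\bm{x}\le x_j\otimes'\bm{h}^j$, with equality in the $j$th entry. Hence
\begin{equation}\label{span}
\bm{x}=\bigoplus_{j=1}^n x_j\otimes\bm{g}^j=(x_1\otimes'\bm{h}^1)\oplus'\cdots\oplus'(x_n\otimes'\bm{h}^n)
\qquad(\bm{x}\in P(H)).
\end{equation}

\section{Max-plus linear systems}
\subsection{Solutions attached to the rows}
Let $A=(a_{ij})$ and $B=(b_{ij})$ be matrices in $\R_{\max}^{m\times n}$ with rows $A_i$ and $B_i$, and consider
\begin{equation}\label{sys}
A\otimes\bm{x}=B\otimes\bm{x}.
\end{equation}
We call the $i$th equation \emph{row $i$}, and we call $A_i$ and $B_i$ its \emph{sides}.
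Let $S(A,B)\subset\R_{\max}^n$ be the solution set, and put $S=S(A,B)\cap\R^n$.
Throughout, we assume that $S\neq\emptyset$ and that every side has a finite entry.
Any system with a nontrivial solution takes this form after we delete the variables that equal $\eps$ in all solutions and then the rows $\eps=\eps$.
The number of finite entries of $A$ and $B$ together is $N$, so $N\ge 2m$.

The set $S$ is closed under $\oplus$ and under scaling.
It is a finite union of polyhedra, one for each choice of a maximal term in every side, so it is topologically closed.
It is connected, because the path $t\mapsto\bm{x}\oplus t\otimes\bm{y}$ joins $\bm{x}$ to a multiple of $\bm{y}$.
Every $\bm{x}\in S(A,B)$ is the limit of the vectors $\bm{x}\oplus t\otimes\bm{z}\in S$ as $t\to-\infty$, where $\bm{z}\in S$.
Thus $S$ is min-plus linear if and only if $S(A,B)$ is closed under $\oplus'$.
When $S(A,B)$ is projectively bounded, that is, when all nontrivial solutions are finite, this is the property studied in~\cite{ONW}.

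For a side $\bm{a}$ and a vector $\bm{x}$ in $\R_{\max}^n$ or $\R_{\min}^n$, put
\[
K(\bm{a},\bm{x})=\{j\in[n]\mid a_j\otimes x_j=\bm{a}\otimes\bm{x}\}
\]
if $\bm{a}\otimes\bm{x}$ is finite, and $K(\bm{a},\bm{x})=\emptyset$ otherwise.
Suppose that $A_i\otimes\bm{x}=B_i\otimes\bm{x}\in\R$, and write $X=K(A_i,\bm{x})$ and $Y=K(B_i,\bm{x})$.
We define the nonempty set
\[
\Pi_i(\bm{x})=\{(j,j)\mid j\in X\cap Y\}\cup\bigl((X\setminus Y)\times(Y\setminus X)\bigr).
\]
Its elements are the winning pairs of~\cite{Lorenzo} that are realized at $\bm{x}$.
An index $j\in X\cup Y$ lies in $X\cap Y$ exactly when $a_{ij}=b_{ij}$.
Hence, for two such vectors $\bm{x}$ and $\bm{y}$,
\begin{equation}\label{mono}
K(A_i,\bm{x})\subset K(A_i,\bm{y}),\ \ K(B_i,\bm{x})\subset K(B_i,\bm{y})
\quad\Longrightarrow\quad \Pi_i(\bm{x})\subset\Pi_i(\bm{y}).
\end{equation}

Put $C_i=-(A_i\oplus B_i)$ and
\[
\bm{p}^i=\sup\{\bm{x}\in S\mid\bm{x}\le C_i^T\}=\sup\{\bm{x}\in S\mid A_i\otimes\bm{x}\le0\}\in\R_{\min}^n .
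\]
In the setting of~\cite{ONW}, this is the vector $\varphi(C_i^T)$ that the alternating method produces from $C_i^T$; see Lemma~5.6 and the proof of Proposition~4.4 there.
In general $\bm{p}^i$ may have entries $\eps'$, which we handle as follows.

\begin{definition}\label{limit}
For $\bm{p}\in\R_{\min}^n$, let $F(\bm{p})=\{j\mid p_j\in\R\}$.
We call $\bm{p}$ a \emph{limit solution} if, for every $t\in\R$, some $\bm{q}\in S$ satisfies $q_j=p_j$ for $j\in F(\bm{p})$ and $q_j\ge t$ for $j\notin F(\bm{p})$.
Such a vector $\bm{q}$ is a \emph{representative} of $\bm{p}$ if $K(\bm{a},\bm{q})\cap F(\bm{p})=\emptyset$ for every side $\bm{a}$ with $\bm{a}\otimes\bm{p}=\eps'$.
\end{definition}

The last condition holds automatically for large $t$.
Letting $t\to\infty$ shows that $A\otimes\bm{p}=B\otimes\bm{p}$.
The finite limit solutions are the elements of $S$.

\begin{lemma}
Each $\bm{p}^i$ is a limit solution.
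\end{lemma}
\begin{proof}
The set $\{\bm{x}\in S\mid\bm{x}\le C_i^T\}$ is nonempty and closed under $\oplus$, so it contains a sequence converging to $\bm{p}^i$.
Let $F=F(\bm{p}^i)$ and $t\in\R$.
The sequence eventually lies in $\{\bm{x}\in S\mid x_j\ge t\text{ for }j\notin F\}$.
This set is a finite union of polyhedra, so its projection to $\R^F$ is closed and contains $(p^i_j)_{j\in F}$.
\end{proof}

\subsection{Local structure of the solution set}
\begin{definition}
Let $\bm{p}$ be a limit solution.
A set $W\subset[n]$ is \emph{admissible} at $\bm{p}$ if
\begin{equation}\label{adm}
K(A_i,\bm{p})\subset W\iff K(B_i,\bm{p})\subset W
\end{equation}
for every $i\in[m]$.
The smallest admissible set containing $k$ is denoted by $\Gamma_{\bm{p}}(k)$.
\end{definition}

The sets $\emptyset$ and $[n]$ are admissible, and so are intersections of admissible sets.
Hence $\Gamma_{\bm{p}}(k)$ exists.
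To compute it, we start from $\{k\}$ and, whenever the current set contains one of $K(A_i,\bm{p})$ and $K(B_i,\bm{p})$, we add the other.
With one counter for each side, this takes $O(N+n)$ operations.
For finite $\bm{p}$, it is reachability in the tangent hypergraph of~\cite{AGG}.

\begin{lemma}\label{rep}
Let $\bm{q}$ be a representative of a limit solution $\bm{p}$.
Then $K(\bm{a},\bm{q})=K(\bm{a},\bm{p})\subset F(\bm{p})$ for every side $\bm{a}$ with $\bm{a}\otimes\bm{p}$ finite, and $\Gamma_{\bm{q}}(k)=\Gamma_{\bm{p}}(k)\subset F(\bm{p})$ for every $k\in F(\bm{p})$.
\end{lemma}
\begin{proof}
If $\bm{a}\otimes\bm{p}$ is finite, then $a_j=\eps$ outside $F(\bm{p})$, which gives the first claim.
Let $W\subset F(\bm{p})$.
For a row whose value at $\bm{p}$ is $\eps'$, both inclusions in \eqref{adm} are true at $\bm{p}$ and both are false at $\bm{q}$.
Thus $W$ is admissible at $\bm{p}$ if and only if it is admissible at $\bm{q}$.
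Since $F(\bm{p})$ itself is admissible, the second claim follows.
\end{proof}

For $\bm{x}\in S$, let $\rho(\bm{x})$ be the least positive real number of the form $\bm{a}\otimes\bm{x}-a_j-x_j$, where $\bm{a}$ is a side.
If there is none, put $\rho(\bm{x})=1$.
The next lemma restates the description of the tangent cone in~\cite{AGG}.

\begin{lemma}\label{tangent}
Let $\bm{x}\in S$, and let $\bm{v}\in\R^n$ satisfy $\max_jv_j-\min_jv_j\le\rho(\bm{x})$.
Then $\bm{x}+\bm{v}\in S$ if and only if $\{j\mid v_j\le t\}$ is admissible at $\bm{x}$ for all $t\in\R$.
In particular, for $0<\delta\le\rho(\bm{x})$, a set $W$ is admissible at $\bm{x}$ if and only if $\bm{x}-\delta\one_W\in S$.
\end{lemma}
\begin{proof}
Every side $\bm{a}$ satisfies $\bm{a}\otimes(\bm{x}+\bm{v})=\bm{a}\otimes\bm{x}+\max_{j\in K(\bm{a},\bm{x})}v_j$.
So $\bm{x}+\bm{v}$ satisfies row $i$ exactly when $\bm{v}$ has the same maximum on $K(A_i,\bm{x})$ and on $K(B_i,\bm{x})$.
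This means that \eqref{adm} holds for all the sets $\{j\mid v_j\le t\}$.
\end{proof}

\section{An exact criterion for min-plus linearity}
\subsection{Regular rows}
\begin{definition}
Row $i$ is \emph{regular} at a limit solution $\bm{p}$ if
\begin{equation}\label{reg}
\bigcup_{k\in K(A_i,\bm{p})}\Gamma_{\bm{p}}(k)=\bigcup_{k\in K(B_i,\bm{p})}\Gamma_{\bm{p}}(k).
\end{equation}
Equivalently, every index in one of $K(A_i,\bm{p})$ and $K(B_i,\bm{p})$ belongs to $\Gamma_{\bm{p}}(k)$ for some $k$ in the other.
\end{definition}

\begin{lemma}\label{easy}
Let $\bm{p}$ be a limit solution with $A_i\otimes\bm{p}$ finite.
If $|\Pi_i(\bm{p})|=1$ or $K(A_i,\bm{p})=K(B_i,\bm{p})$, then row $i$ is regular at $\bm{p}$.
\end{lemma}
\begin{proof}
The second case is clear.
In the first case, either both sets $K(A_i,\bm{p})$ and $K(B_i,\bm{p})$ are singletons, or one is a singleton contained in the other.
It remains to note that if one of them is $\{k\}$, then the other lies in $\Gamma_{\bm{p}}(k)$.
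\end{proof}

The hypothesis of~\cite[Theorem 5.7]{ONW} is that $\bm{p}^i\in R(A_i,B_i)$ for all $i$.
This means that $K(A_i,\bm{p}^i)$ and $K(B_i,\bm{p}^i)$ are distinct singletons, or the second is a singleton contained in the first, or they are equal.
All three patterns fall under Lemma~\ref{easy}.
Condition \eqref{reg} is weaker because it also uses the other rows.

As in~\cite{ONW}, we call $S$ \emph{locally min-plus convex} at $\bm{x}\in S$ if $\bm{y}\oplus'\bm{y}'\in S$ for all $\bm{y},\bm{y}'\in S$ in some neighborhood of $\bm{x}$.

\begin{proposition}\label{local}
The set $S$ is locally min-plus convex at $\bm{x}\in S$ if and only if all rows are regular at $\bm{x}$.
\end{proposition}
\begin{proof}
Assume local min-plus convexity.
We have $(\bm{x}-\delta\one_W)\oplus'(\bm{x}-\delta\one_{W'})=\bm{x}-\delta\one_{W\cup W'}$, so unions of admissible sets are admissible by Lemma~\ref{tangent}.
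Thus the right-hand side of \eqref{reg} at $\bm{x}$ is admissible.
It contains $K(B_i,\bm{x})$ and therefore $K(A_i,\bm{x})$.
By symmetry, row $i$ is regular.

Conversely, let all rows be regular at $\bm{x}$, and let $W$ and $W'$ be admissible.
If $k\in W\cup W'$, then $\Gamma_{\bm{x}}(k)\subset W\cup W'$.
Hence \eqref{reg} shows that $W\cup W'$ is admissible.
A sublevel set of $\bm{v}\oplus'\bm{v}'$ is the union of the corresponding sublevel sets of $\bm{v}$ and $\bm{v}'$.
By Lemma~\ref{tangent}, if $\bm{x}+\bm{v}$ and $\bm{x}+\bm{v}'$ lie in $S$ and all $|v_j|,|v'_j|$ are at most $\rho(\bm{x})/2$, then $\bm{x}+(\bm{v}\oplus'\bm{v}')\in S$.
\end{proof}

Next we show that the single vector $\bm{p}^i$ controls row $i$ on the whole solution set.

\begin{proposition}\label{transport}
Let $i\in[m]$.
We have $\Pi_i(\bm{x})\subset\Pi_i(\bm{p}^i)$ for all $\bm{x}\in S$, with equality for some $\bm{x}\in S$.
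Row $i$ is regular at $\bm{p}^i$ if and only if it is regular at every $\bm{x}\in S$.
\end{proposition}
\begin{proof}
Take $\bm{x}\in S$, scaled so that $A_i\otimes\bm{x}=0$.
Then $\bm{x}\le\bm{p}^i\le C_i^T$, so both sides of row $i$ have value $0$ at $\bm{p}^i$.
Choose a representative $\bm{q}\ge\bm{x}$ of $\bm{p}^i$.
By Lemma~\ref{rep}, $\Pi_i(\bm{q})=\Pi_i(\bm{p}^i)$, and row $i$ is regular at $\bm{q}$ exactly when it is regular at $\bm{p}^i$.
This proves the case of equality and the ``if'' part.

Put $U=\{j\mid x_j<q_j\}$.
Since row $i$ has value $0$ at both $\bm{x}$ and $\bm{q}$,
\[
K(A_i,\bm{x})=K(A_i,\bm{q})\setminus U,\qquad K(B_i,\bm{x})=K(B_i,\bm{q})\setminus U .
\]
So $\Pi_i(\bm{x})\subset\Pi_i(\bm{q})$ by \eqref{mono}.
If $W$ is admissible at $\bm{x}$, then for small $\delta>0$,
\[
\bm{q}-\delta\one_{W\cup U}=(\bm{x}-\delta\one_W)\oplus(\bm{q}-\delta\one)\in S .
\]
Hence $W\cup U$ is admissible at $\bm{q}$.

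Suppose that row $i$ is regular at $\bm{q}$, and let $j\in K(A_i,\bm{x})$.
Then $j\notin U$, and $j\in\Gamma_{\bm{q}}(k)$ for some $k\in K(B_i,\bm{q})$.
The choice $W=\emptyset$ shows that $U$ is admissible at $\bm{q}$.
Therefore $k\notin U$, that is, $k\in K(B_i,\bm{x})$.
The choice $W=\Gamma_{\bm{x}}(k)$ gives $\Gamma_{\bm{q}}(k)\subset\Gamma_{\bm{x}}(k)\cup U$, so $j\in\Gamma_{\bm{x}}(k)$.
The same argument applies with the two sides exchanged.
\end{proof}

For projectively bounded subspaces, a failure of min-plus linearity is always visible locally~\cite[Proposition 5.2]{ONW}.
We need a version that has no boundedness assumption and that finds a responsible row.
As in~\cite{ONW}, we move first along a min-plus segment and then along a max-plus segment.

\begin{proposition}\label{findrow}
Let $\bm{x},\bm{y}\in S$ and $\bm{x}\oplus'\bm{y}\notin S$.
Then some row is not regular at some point of $S$.
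Such a row can be found from $\bm{x}$ and $\bm{y}$ in $O(nN+n^2)$ operations.
\end{proposition}
\begin{proof}
Put $\bm{w}(t)=(t\otimes\bm{x})\oplus'\bm{y}$.
This equals $\bm{y}$ for large $t$, so $t^*=\sup\{t\mid\bm{w}(t)\notin S\}$ is finite.
Since $S$ is closed, $\bm{w}:=\bm{w}(t^*)$ lies in $S$.
Put $\bm{u}=t^*\otimes\bm{x}\ge\bm{w}$ and $W=\{j\mid w_j=u_j\}$.
For small $\delta>0$ we have $\bm{w}(t^*-\delta)=\bm{w}-\delta\one_W$, and this vector is outside $S$ for arbitrarily small values of $\delta$.
Thus $W$ is not admissible at $\bm{w}$.

For $l\in[m]$, put $\tau_l=A_l\otimes\bm{u}-A_l\otimes\bm{w}=B_l\otimes\bm{u}-B_l\otimes\bm{w}$.
Among the rows for which $W$ violates \eqref{adm} at $\bm{w}$, choose a row $i$ with $\tau:=\tau_i$ least.
By symmetry, we may assume that $K(B_i,\bm{w})\subset W$ and that there is an index $j\in K(A_i,\bm{w})\setminus W$.
Then $\tau\ge u_j-w_j>0$. Define
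\[
\bm{v}=\bm{w}\oplus(-\tau)\otimes\bm{u}\in S,\qquad U=\{k\mid u_k-\tau>w_k\}.
\]
Note that $j\notin W\cup U$.

We claim that $U$ and $W$ are admissible at $\bm{v}$.
For $U$, this follows from $\bm{v}-\delta\one_U=\bm{w}\oplus(-\tau-\delta)\otimes\bm{u}\in S$ for small $\delta>0$.
For $W$, consider a row $l$ and either of its sides $\bm{a}$.
\begin{itemize}
\item If $\tau_l<\tau$, then $K(\bm{a},\bm{v})=K(\bm{a},\bm{w})$.
So \eqref{adm} holds for row $l$ by the choice of $i$.
\item If $\tau_l\ge\tau$, then $K(\bm{a},\bm{v})\supset K(\bm{a},\bm{u})$.
The nonempty set $K(\bm{a},\bm{u})$ is disjoint from $W$, as otherwise $\tau_l=0$.
So both inclusions in \eqref{adm} are false.
\end{itemize}
This proves the claim.

Row $i$ has the same value at $\bm{v}$ and at $\bm{w}$, so $j\in K(A_i,\bm{v})$.
If $k\in K(B_i,\bm{v})\setminus U$, then $v_k=w_k$, whence $k\in K(B_i,\bm{w})\subset W$.
Thus $\Gamma_{\bm{v}}(k)\subset W\cup U$ for every $k\in K(B_i,\bm{v})$.
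None of these sets contains $j$, so row $i$ is not regular at $\bm{v}$.

To compute $t^*$, cut $\R$ at the $n$ points $y_k-x_k$.
On each interval, the value of a side at $\bm{w}(t)$ has the form $\max(\alpha,\beta+t)$, and all these coefficients are found in $O(N+n)$ operations.
For each row, the supremum of the values $t$ in the interval at which it fails is then found in constant time.
Given $t^*$, finding $i$ takes $O(N+n)$ operations.
\end{proof}

We can now state the criterion.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is min-plus linear.
\item[(ii)] For every $i\in[m]$, row $i$ is regular at $\bm{p}^i$.
\end{enumerate}
If all $\bm{p}^i$ are finite, as in the setting of~\cite{ONW}, these conditions are also equivalent to the following one.
\begin{enumerate}
\item[(iii)] $S$ is locally min-plus convex at each of $\bm{p}^1,\dots,\bm{p}^m$.
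\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{transport}, (ii) says that every row is regular at every point of $S$.
This follows from (i) by Proposition~\ref{local}, and it implies (i) by Proposition~\ref{findrow}.
If all $\bm{p}^i$ are finite, then (i) clearly implies (iii), and (iii) implies (ii) by Proposition~\ref{local}.
\end{proof}

\begin{example}\label{ex1}
Let
\[
A=\begin{pmatrix}0&0&0\\ \eps&0&0\\ 0&-1&\eps\\ \eps&-1&0\end{pmatrix},\qquad
B=\begin{pmatrix}\eps&0&0\\ \eps&0&\eps\\ 0&\eps&\eps\\ \eps&\eps&0\end{pmatrix}.
\]
The rows say that $x_1\le\max(x_2,x_3)$, $x_3\le x_2$, $x_2\le x_1+1$ and $x_2\le x_3+1$.
No row is redundant, and $S(A,B)$ is projectively bounded.
Rows $2,3,4$ are regular at every finite solution by Lemma~\ref{easy}.
We have $\bm{p}^1=(0,0,0)^T$, $K(A_1,\bm{p}^1)=\{1,2,3\}$ and $K(B_1,\bm{p}^1)=\{2,3\}$.
So $\bm{p}^1\notin R(A_1,B_1)$, and the test of~\cite{ONW} is inconclusive.
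Starting from $\{2\}$, however, row $2$ adds the index $3$, and then row $1$ adds the index $1$.
Hence $\Gamma_{\bm{p}^1}(2)=\{1,2,3\}$, row $1$ is regular at $\bm{p}^1$, and $S$ is min-plus linear.
\end{example}

\subsection{Systems with irregular rows}
We call row $i$ \emph{irregular} if it is not regular at $\bm{p}^i$.
Let $J$ be the set of irregular rows, and put
\[
\nu_i=|\Pi_i(\bm{p}^i)|,\qquad \nu=\prod_{i\in J}\nu_i .
\]
By Lemma~\ref{easy}, $2\le\nu_i\le n^2$ for $i\in J$.
So Theorem~\ref{main} says that $S$ is min-plus linear exactly when $\nu=1$.

For $(j,k)\in\Pi_i(\bm{p}^i)$, the \emph{$(i,j,k)$-restriction} of \eqref{sys} is the system in which row $i$ is replaced by the three rows
\[
A_i\otimes\bm{x}=a_{ij}\otimes x_j,\qquad a_{ij}\otimes x_j=b_{ik}\otimes x_k,\qquad b_{ik}\otimes x_k=B_i\otimes\bm{x}.
\]
Its set of finite solutions is
\[
S_{ijk}=\{\bm{x}\in S\mid j\in K(A_i,\bm{x}),\ k\in K(B_i,\bm{x})\}.
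\]
By Proposition~\ref{transport}, for fixed $i$ these $\nu_i$ sets are nonempty and cover $S$.

\begin{lemma}\label{split}
Let $i\in J$ and $(j,k)\in\Pi_i(\bm{p}^i)$.
The irregular rows of the $(i,j,k)$-restriction belong to $J\setminus\{i\}$, and its parameter $\nu'$ is at most $\nu/\nu_i$.
\end{lemma}
\begin{proof}
Let $\bm{x}\in S_{ijk}$.
The three new rows are regular at $\bm{x}$ by Lemma~\ref{easy}.
Since $S_{ijk}\subset S$, Lemma~\ref{tangent} shows that a set admissible at $\bm{x}$ for the restriction is admissible for \eqref{sys}.
Hence the sets $\Gamma_{\bm{x}}(\cdot)$ can only grow under restriction, and a retained row that was regular at $\bm{x}$ stays regular.
Proposition~\ref{transport}, applied to both systems, gives the first claim.
The same proposition shows that $\nu_l=\max_{\bm{x}\in S}|\Pi_l(\bm{x})|$ for each row $l$, and this maximum cannot increase when $S$ shrinks.
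\end{proof}

\begin{theorem}\label{cover}
The set $S$ is a union of at most $\nu$ min-plus linear sets.
For any prescribed number of irregular rows and any prescribed factors $\nu_i\ge2$, there is a system for which $\nu$ sets are necessary.
\end{theorem}
\begin{proof}
We use induction on $|J|$.
The case $J=\emptyset$ is Theorem~\ref{main}.
Otherwise take $i\in J$.
By Lemma~\ref{split}, each of the $\nu_i$ sets $S_{ijk}$ is a union of at most $\nu/\nu_i$ min-plus linear sets.

For the second claim, partition $[n]$ into sets $X_1,Y_1,\dots,X_m,Y_m$ such that the products $|X_i||Y_i|\ge2$ take the prescribed values.
Let row $i$ be $\bigoplus_{j\in X_i}x_j=\bigoplus_{k\in Y_i}x_k$, so that $\nu_i\le|X_i||Y_i|$.
Choose one index from each of the $2m$ sets.
Assign the value $2$ to the chosen variables, $1$ to the other variables of the sets $X_i$, and $0$ to the remaining ones.
This gives $\prod_i|X_i||Y_i|$ solutions.
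If two of them differ on $X_i\cup Y_i$, then at their minimum the sides of row $i$ take the values $(2,0)$, $(1,2)$ or $(1,0)$.
So no min-plus linear subset of $S$ contains two of them, and at least $\prod_i|X_i||Y_i|$ sets are needed.
The first claim now forces $J=[m]$ and $\nu_i=|X_i||Y_i|$.
\end{proof}

\begin{example}
The system of~\cite[Example 3.3]{ONW} has
\[
A=\begin{pmatrix}0&1&-1\\0&-5&-5\\0&4&6\\0&3&-2\end{pmatrix},\qquad
B=\begin{pmatrix}0&-1&-1\\0&-4&-3\\-1&1&6\\-1&3&-3\end{pmatrix}.
\]
Rows $2,3,4$ admit only the pairs $(1,1)$, $(3,3)$, $(2,2)$, respectively, so they are regular.
At $\bm{p}^1=(0,-1,1)^T$ we have $K(A_1,\bm{p}^1)=\{1,2,3\}$ and $K(B_1,\bm{p}^1)=\{1,3\}$, and both $\{1\}$ and $\{3\}$ are admissible.
Thus $J=\{1\}$, $\Pi_1(\bm{p}^1)=\{(1,1),(3,3)\}$ and $\nu=2$.
The set $S$ is not min-plus linear, and the hyperplane $x_3=x_1+1$ cuts it into two min-plus linear sets.
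\end{example}

\section{Description of all solutions from a single solution}
\subsection{Deciding min-plus linearity}
Let $\bm{z}\in S$ be given.
For each ordered pair $(\bm{a},\bm{b})$ of the form $(A_i,B_i)$ or $(B_i,A_i)$, and each $j$ with $a_j\ne\eps$, consider the \emph{reduced inequality}
\begin{equation}\label{reduced}
x_j\le\max_{k\in L}\,(b_k-a_j+x_k),\qquad L=\{k\mid b_k+z_k\ge a_j+z_j\}.
\end{equation}
Each $L$ is nonempty because $\bm{z}\in S$.
Let $T\subset\R^n$ be the set defined by these $N$ inequalities.
It contains $\bm{z}$ and is closed under scaling.
Define $H=(h_{js})$ by
\begin{equation}\label{defH}
h_{js}=\sup\{x_j-x_s\mid\bm{x}\in T\},
\end{equation}
and let $\bm{h}^s$ and $\bm{g}^j$ be as in Section~2.2.

In the proofs of this subsection we assume $\bm{z}=\bm{0}$.
This is achieved by adding $z_j$ to the $j$th columns of $A$ and $B$, which translates $S$ and $T$ by $-\bm{z}$ and replaces $h_{js}$ by $h_{js}-z_j+z_s$.
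All the weights $b_k-a_j$ in \eqref{reduced} and all the entries of $H$ are then nonnegative.

\begin{lemma}\label{prune}
We have $T\subset S$.
If $\bm{x}\in\R^n\setminus T$, then $\bm{x}\oplus'((x_j-z_j)\otimes\bm{z})\notin S$ for some $j$.
In particular, $T=S$ whenever $S$ is min-plus linear.
\end{lemma}
\begin{proof}
With $L$ replaced by $[n]$, the inequalities \eqref{reduced} define $S$. Hence $T\subset S$.
Suppose that $\bm{x}\oplus'x_j\one\in S$.
For each pair $(\bm{a},\bm{b})$ with $a_j\neq\eps$, some $k$ then satisfies $a_j+x_j\le b_k+\min(x_k,x_j)$.
This gives $b_k\ge a_j$ and $x_j\le b_k-a_j+x_k$.
So $\bm{x}$ satisfies all reduced inequalities with left-hand side $x_j$.
If this holds for every $j$, then $\bm{x}\in T$.
\end{proof}

\begin{lemma}\label{dijkstra}
The matrix $H$ can be computed in $O(nN+n^2\log n)$ operations.
Moreover, $\bm{h}^s\oplus'(t\otimes\bm{z})\in T$ for all $s\in[n]$ and $t\in\R$, so each $\bm{h}^s$ is a limit solution.
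\end{lemma}
\begin{proof}
Fix $s$. We use Knuth's generalization~\cite{Knuth} of Dijkstra's algorithm.
Start with the labels $d_s=0$ and $d_j=\eps'$ for $j\ne s$.
As long as some unsettled index has a finite label, settle one with the least label.
After each such step, for every inequality \eqref{reduced} whose set $L$ has just become entirely settled, put
\[
d_j:=\min\Bigl(d_j,\ \max_{k\in L}\,(b_k-a_j+d_k)\Bigr).
\]
The weights are nonnegative, so the maximum is at least the label of the index just settled.
Hence indices are settled in nondecreasing order of their labels, and settled labels never change.

By induction on the updates, $x_j-x_s\le d_j$ for all $\bm{x}\in T$.
Thus the final labels satisfy $\bm{h}^s\le\bm{d}$.
They also satisfy every inequality \eqref{reduced}, because the right-hand side is $\eps'$ if $L$ contains an unsettled index.
For $c\ge0$, the inequality $d_j\le c+d_k$ implies $\min(d_j,t)\le c+\min(d_k,t)$.
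Therefore $\bm{d}\oplus't\one\in T$ for all $t\in\R$.
Since $d_s=0$, letting $t\to\infty$ gives $\bm{d}=\bm{h}^s$.

For the running time, sort the finite entries of every side in decreasing order.
This is done once, in $O(N\log n)$ operations.
For a pair $(\bm{a},\bm{b})$, each set $L$ is an initial segment of the list for $\bm{b}$, and we attach its inequality to the last position of this segment.
During a search, we keep for each pair the longest settled initial segment and the maximum of $b_k+d_k$ over it.
When $k$ is settled, we visit the pairs with $b_k\ne\eps$, extend their segments as far as possible, and process the inequalities attached to the new positions.
This costs $O(N)$ per search.
With a Fibonacci heap~\cite{FT} for the labels, each of the $n$ searches takes $O(N+n\log n)$ operations.
\end{proof}

\begin{theorem}\label{test}
The set $S$ is min-plus linear if and only if both of the following hold.
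\begin{enumerate}
\item[(a)] $\Gamma_{\bm{h}^s}(s)=F(\bm{h}^s)$ for every $s\in[n]$.
\item[(b)] $A\otimes\bm{g}^j=B\otimes\bm{g}^j$ for every $j\in[n]$.
\end{enumerate}
In this case,
\[
S=P(H)=\langle\bm{h}^1,\dots,\bm{h}^n\rangle_{\min}\cap\R^n,\qquad
S(A,B)=\langle\bm{g}^1,\dots,\bm{g}^n\rangle_{\max}.
\]
Given $\bm{z}$, in $O(nN+n^2\log n)$ operations we obtain either this description or two vectors $\bm{x},\bm{y}\in S$ with $\bm{x}\oplus'\bm{y}\notin S$.
\end{theorem}
\begin{proof}
\emph{Suppose that (a) and (b) hold.}
Fix $s$, and let $\bm{x}\in S$ with $x_s=0$.
Choose a representative $\bm{q}$ of $\bm{h}^s$ with $q_j\ge x_j$ for $j\notin F(\bm{h}^s)$.
Assume that $\lambda=\max_j(x_j-q_j)$ is positive, and let $U\subset F(\bm{h}^s)\setminus\{s\}$ be the set of indices attaining it.
For small $\delta>0$,
\[
\bm{q}-\delta\one_{[n]\setminus U}=(\bm{q}-\delta\one)\oplus(\bm{x}-\lambda\one)\in S .
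\]
So $[n]\setminus U$ is admissible at $\bm{q}$, and it contains $\Gamma_{\bm{q}}(s)=\Gamma_{\bm{h}^s}(s)$.
This contradicts (a).
Hence $\bm{x}\le\bm{h}^s$, which proves $S\subset P(H)$.
By (b) and \eqref{span}, $P(H)\subset S$.
Thus $S=P(H)$ is min-plus linear.

The first equality in \eqref{span} extends to $S(A,B)$ by taking limits, so the vectors $\bm{g}^j$ generate $S(A,B)$.
Also by \eqref{span}, $S\subset\langle\bm{h}^1,\dots,\bm{h}^n\rangle_{\min}$.
Conversely, a min-plus combination of the $\bm{h}^s$ that lies in $\R^n$ is unchanged when each $\bm{h}^s$ is replaced by $\bm{h}^s\oplus't\one\in S$ with $t$ large. So it lies in $S$.

For the other two cases, let $\mu_-$ and $\mu_+$ be the least and the greatest finite entry of $A$ and $B$, and let $\eta$ be the greatest finite entry of $H$. Put
\[
t=\eta+\mu_+-\mu_-+1,\qquad \bm{q}^s=\bm{h}^s\oplus't\one\in T .
\]
Since $\mu_-+t>\mu_++\eta$, the vector $\bm{q}^s$ is a representative of $\bm{h}^s$.

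\emph{Suppose that (a) fails for $s$.}
By Lemma~\ref{rep}, $W=\Gamma_{\bm{q}^s}(s)$ is a proper subset of $F(\bm{h}^s)$.
By Lemma~\ref{tangent} and scaling, $\bm{x}=\bm{q}^s+\rho(\bm{q}^s)\one_{[n]\setminus W}$ lies in $S$.
For $k\in F(\bm{h}^s)\setminus W$ we have $x_k-x_s>h_{ks}$, so $\bm{x}\notin T$.
By Lemma~\ref{prune}, one of the $n$ solutions $\bm{y}=x_j\one$ satisfies $\bm{x}\oplus'\bm{y}\notin S$.

\emph{Suppose that (b) fails for $j$.}
Put $\bm{y}^s=\bm{q}^s-q^s_j\one\in T$ for $s\in[n]$.
From $y^s_j=0$ and \eqref{defH} we get $y^s_k\ge-h_{jk}$.
From $\bm{0}\le\bm{q}^s\le t\one$ we get $y^s_k\ge-t$.
Moreover, $y^s_s=\max(-h_{js},-t)$. Therefore
\[
\bm{y}^1\oplus'\cdots\oplus'\bm{y}^n=\bm{g}^j\oplus(-t\one).
\]
Some row has sides $\bm{a},\bm{b}$ with $\bm{a}\otimes\bm{g}^j>\bm{b}\otimes\bm{g}^j$.
Then $\bm{a}\otimes\bm{g}^j$ is finite, and
\[
\bm{a}\otimes\bm{g}^j\ge\mu_--\eta>\mu_+-t\ge\bm{b}\otimes(-t\one).
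\]
So $\bm{g}^j\oplus(-t\one)$ violates the same row.
Let $r\ge2$ be the least index with $\bm{y}^1\oplus'\cdots\oplus'\bm{y}^r\notin S$.
Then $\bm{x}=\bm{y}^1\oplus'\cdots\oplus'\bm{y}^{r-1}$ and $\bm{y}=\bm{y}^r$ are as required.

Once $H$ is known, the tests and the construction of the pair consist of $O(n)$ steps of cost $O(N+n)$ each.
Lemma~\ref{dijkstra} gives the stated bound.
\end{proof}

\begin{example}
For Example~\ref{ex1} and $\bm{z}=(0,0,0)^T$, the three searches give $\bm{h}^1=(0,1,1)^T$, $\bm{h}^2=(0,0,0)^T$ and $\bm{h}^3=(1,1,0)^T$.
Conditions (a) and (b) hold, and $S(A,B)$ is generated by $(0,0,-1)^T$, $(-1,0,-1)^T$ and $(-1,0,0)^T$.
\end{example}

\subsection{Computing the solution set of an arbitrary system}
When the test fails, Proposition~\ref{findrow} supplies an irregular row, which we then split.
This leads to the following algorithm.
It needs no prior knowledge of $J$, $\nu$ or the vectors $\bm{p}^i$.

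\begin{algorithm}\label{alg}
The input is a system \eqref{sys} and a vector $\bm{z}\in S$. The output is a list of matrices.
\begin{enumerate}
\item Apply Theorem~\ref{test}. If $S$ is min-plus linear, return $H$.
\item Otherwise, apply Proposition~\ref{findrow} to the pair obtained in Step~1, and let $i$ be the resulting row.
\item As long as $\Pi_i(\bm{z})$ contains a pair $(j,k)$ that has not been treated, treat it as follows.
\begin{enumerate}
\item Call the algorithm on the $(i,j,k)$-restriction with a copy of $\bm{z}$.
\item For each returned matrix $H$ and each column $\bm{g}$ of $-H^T$, check whether $K(A_i,\bm{g})\subset K(A_i,\bm{z})$ and $K(B_i,\bm{g})\subset K(B_i,\bm{z})$. If not, put
\[
\bm{z}:=\bm{z}\oplus(A_i\otimes\bm{z}-A_i\otimes\bm{g})\otimes\bm{g}.
\]
\end{enumerate}
\item Return all matrices obtained in Step~3.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{complexity}
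Algorithm~\ref{alg} uses $O(\nu(nN+n^2\log n))$ operations and returns matrices $H_1,\dots,H_r$ with $r\le\nu$ and
\[
S=P(H_1)\cup\cdots\cup P(H_r).
\]
The at most $n\nu$ columns of $-H_1^T,\dots,-H_r^T$ generate the max-plus subspace $S(A,B)$.
\end{theorem}
\begin{proof}
We prove by induction on $\nu$ that there are at most $2\nu-1$ calls, that $r\le\nu$, that the sets $P(H_l)$ have union $S$, and that all columns of the matrices $-H_l^T$ are solutions.
For $\nu=1$, this follows from Theorems~\ref{main} and~\ref{test}.

Let $\nu>1$.
The row $i$ of Step~2 lies in $J$ by Proposition~\ref{transport}.
Each pair $(j,k)\in\Pi_i(\bm{z})$ lies in $\Pi_i(\bm{p}^i)$, and $\bm{z}\in S_{ijk}$.
So the recursive call is valid, and Lemma~\ref{split} lets us apply the induction hypothesis to it.
In particular, each vector $\bm{g}$ in Step~3(b) solves the restriction, and hence \eqref{sys}.
If $\bm{g}$ causes an update, then $A_i\otimes\bm{g}=B_i\otimes\bm{g}$ is finite.
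The new $\bm{z}$ lies in $S$, and for both sides $\bm{a}$ of row $i$, the set $K(\bm{a},\bm{z})$ is replaced by $K(\bm{a},\bm{z})\cup K(\bm{a},\bm{g})$.
At most $\nu_i$ pairs are treated.
Thus $r\le\nu$, and the number of calls is at most $1+\nu_i(2\nu/\nu_i-1)\le2\nu-1$.

Let $\Omega$ be the union of the sets $P(H_l)$, which is the union of the sets $S_{ijk}$ over the treated pairs.
It is a nonempty closed subset of $S$.
Let $\bm{z}$ have its final value, let $\bm{x}\in P(H_l)$, and let $\bm{a}$ be a side of row $i$.
By \eqref{span}, $K(\bm{a},\bm{x})$ lies in the union of the sets $K(\bm{a},\bm{g})$ over the columns $\bm{g}$ of $-H_l^T$.
By Step~3(b), it therefore lies in $K(\bm{a},\bm{z})$.
Every $\bm{y}\in S$ close enough to $\bm{x}$ satisfies $K(\bm{a},\bm{y})\subset K(\bm{a},\bm{x})$.
So $\emptyset\ne\Pi_i(\bm{y})\subset\Pi_i(\bm{z})$ by \eqref{mono}.
All pairs in $\Pi_i(\bm{z})$ have been treated, so $\bm{y}\in\Omega$.
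Thus $\Omega$ is also open in $S$.
Since $S$ is connected, $\Omega=S$, which completes the induction.

Every $\bm{x}\in S(A,B)$ is the limit of a sequence in $S$, and hence of a sequence in a single set $P(H_l)$.
Taking the limit in \eqref{span} expresses $\bm{x}$ through the columns of $-H_l^T$.

It remains to count operations.
By Lemma~\ref{split}, the rows split along a branch of the recursion are distinct rows of the original system.
Each split adds four finite entries, so every system that occurs has at most $N+4m\le3N$ of them.
Steps~1 and~2, together with setting up the system, cost $O(nN+n^2\log n)$ per call.
Within a call, the two sets $K(A_i,\bm{z})$ and $K(B_i,\bm{z})$ gain at most $2n$ elements.
So the updates of $\bm{z}$ and of the list of untreated pairs cost $O(n^2)$.
Finally, each of the at most $n\nu$ vectors $\bm{g}$ is checked once in each call above the one that produced it.
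The cost of a check is proportional to the number of finite entries of the row split in that call.
These rows are distinct, so the checks cost $O(N)$ per vector.
\end{proof}

The algorithm applies only additions, subtractions and comparisons to the data.
Suppose that $\bm{z}$ is integral and that the finite entries of $A$ and $B$ are integers of absolute value at most $M$, where $M\ge1$.
By the proof of Lemma~\ref{dijkstra}, a finite $h_{js}$ is a sum of at most $n-1$ differences of such entries.
The updates in Step~3(b) preserve $A_i\otimes\bm{z}$, so each level of the recursion increases $\max_j|z_j|$ by $O(nM)$.
Hence all numbers have polynomial bit length, and the algorithm is strongly polynomial for every fixed bound on $|J|$.

The initial solution has to be supplied separately.
For $A,B\in\mathbb{Z}^{m\times n}$, one run of the alternating method finds it, or shows that there is none, in $O(mn(m+n)M)$ time; see~\cite{Green} and~\cite[Section 3.1]{ONW}.
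The exact test then takes
\[
O\bigl(mn(m+n)M+n^2\log n\bigr)
\]
time in total, compared with $O(n(m+n)^3M)$ for the sufficient test of~\cite{ONW}.
Alternatively, the initial solution can be obtained from a single mean payoff game~\cite{Akian}, to which the strongly polynomial bounds of~\cite{Comin} apply.

The cost of deciding solvability cannot be avoided.
Indeed, add to any system the row $u=v\oplus w$ in three new variables.
The finite solutions of the enlarged system are closed under $\oplus'$ if and only if the original system has no finite solution.
As for the remaining cost, consider the rows $x_j\oplus c_{jk}\otimes x_k=c_{jk}\otimes x_k$, one for each arc of a digraph with lengths $c_{jk}\ge0$, and take $\bm{z}=\bm{0}$.
Then $H$ is the distance matrix of the digraph, and the bound in Theorem~\ref{test} is the one that $n$ runs of Dijkstra's algorithm give in this special case.

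\end{document}
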